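# Sharp Uniform Rates for $k$-NN Regression on Grids and Nets: Critical Dimensions Six and Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case sup-norm error of $k$-NN regression for evenly spaced designs on a $d$-dimensional manifold in $\mathbb R^D$, for every $k$ and up to constants free of $D$. On smoothly embedded grids, $k$-NN attains the minimax rate uniformly in $D$ if and only if $d\le 6$. On nets, it does so if and only if $d\le 4$. Above these thresholds it can lose a power of the sample size however $k$ is chosen. For Lipschitz functions and large $D$, the exact rates are then $n^{-3/(4d)}$ on grids and $n^{-2/(3d)}$ on nets. We also give a consequence for estimating a global maximum.

## 1 Introduction

A main attraction of $k$-nearest neighbor ($k$-NN) regression is that it adapts to intrinsic dimension. For an $\alpha$-Hölder function observed with noise at $n$ points of a $d$-dimensional manifold in $\mathbb R^D$, Jiang (2019) bounds its sup-norm error by a multiple of
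$$(k/n)^{\alpha/d}+\sqrt{D\log n/k}.\tag{1}$$
His Remark 2 says that the results extend to deterministic designs such as grids. His Remark 3 notes that $D$ affects only a constant. That constant matters when $D$ grows with $n$, and (1) is vacuous once $D\ge n$.

We ask how far (1) can be improved for evenly spaced deterministic designs. One might expect that $D$ can simply be deleted. The exact answer is instead
$$\Big(\frac kn\Big)^{\alpha/d}+\sqrt{\frac{\log n}{k}}+\min\Big\{k^{-j/d},\ \sqrt{\frac{D}{k^{1+j/d}}}\Big\},$$
where $j=3$ for grids and $j=2$ for nets. The last term is negligible for all $D$ and $k$ precisely when $d\le 2j$.

This term comes from *rings*, which are sets of design points lying on both a sphere and a hyperplane. As a query moves along the axis of a ring, slight bending of the manifold decides which ring points are its neighbors. Some query then selects points with large noise. At the scale of a $k$-NN ball, a ring can hold about $k^{1-2/d}$ points of a net and about $k^{1-3/d}$ points of a grid. The critical dimensions are those at which these counts equal $\sqrt k$. Our upper bound shows that rings are the only obstruction.

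## 2 Related Works and Contributions

### 2.1 Uniform $k$-NN Rates

The bounds of Kpotufe (2011), Xue and Kpotufe (2018), Jiang (2019) and Bettinger, Portier and Saumard (2026) take a union bound over neighbor sets or over sets cut out by balls. For Euclidean balls this costs a factor $\sqrt D$. We replace the union bound by a recursive decomposition of the neighbor sets, in which $D$ enters only through sets of at most twice the size of a ring. We prove a matching lower bound. To our knowledge, the resulting exponents and critical dimensions are new.

### 2.2 Balls on Manifolds

Bhusal et al. (2026a) construct Riemannian metrics whose balls have large VC dimension. Bhusal et al. (2026b) shatter points of a nearly flat manifold by lifting them in separate normal directions, using centers that may lie off the manifold. They also prove generalization bounds free of $D$ for i.i.d. samples from a bounded density. Boissonnat et al. (2018) obstruct Delaunay triangulations by perturbing a metric along the axis of nearly cocircular points.

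Our example uses both normal lifts and motion along an axis. Shattering alone does not determine the rate, because one must know how much of a $k$-NN set can be chosen freely.

### 2.3 Lattice Points

For grids we need to count lattice points near an ellipsoid. The sharp estimate is due to Götze (2004). Lemma 3 is the version we need. We prove it by his method to make the uniformity of the constants clear, and claim no novelty for it.

## 3 $k$-NN Regression on Grids and Nets

Fix $d\ge1$, $\alpha\in(0,1]$, $\sigma>0$ and $L\ge1$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these four numbers. Let $n=m^d$ and $h=1/m$, where the integer $m$ is at least a sufficiently large such constant.

**Definition 1 (Net).** Let $M\subset\mathbb R^D$ be a smooth compact $d$-dimensional submanifold without boundary, with reach at least $1/L$ and diameter at most $L$. A set $X\subset M$ of $n$ points is a *net* if its points are at least $h/L$ apart and every point of $M$ is within $Lh$ of $X$.

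**Definition 2 (Grid).** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\Phi:\mathbb T^d\to\mathbb R^D$ be smooth, with
$$L^{-1}|u-u'|\le|\Phi(u)-\Phi(u')|\le L|u-u'|,\qquad \|\nabla^2\Phi\|\le L.$$
Then $X=\Phi(h\mathbb Z^d/\mathbb Z^d)$ is a *grid* on $M=\Phi(\mathbb T^d)$.

**Assumption 1 (Noise).** We observe $y_z=f(z)+\xi_z$ for $z\in X$. The $\xi_z$ are independent, with $\mathbb E e^{t\xi_z}\le e^{\sigma^2t^2/2}$ for all real $t$.

**Assumption 2 (Smoothness).** $|f(x)-f(x')|\le|x-x'|^\alpha$ on $M$.

**Definition 3 ($k$-NN).** Let $r_k(x)$ be the $k$th smallest Euclidean distance from $x$ to a point of $X$. Let $N_k(x)=X\cap B(x,r_k(x))$, where the ball is closed. The estimate $f_k(x)$ is the average of $y_z$ over $N_k(x)$.

Write $\|\cdot\|_\infty$ for the supremum over $M$. With $j=2$ for nets and $j=3$ for grids, put
$$\varepsilon_{\rm bias}=\Big(\frac kn\Big)^{\alpha/d},\qquad \varepsilon_{\rm var}=\sqrt{\frac{\log n}k},\qquad \varepsilon_{\rm ring}=\min\Big\{k^{-j/d},\sqrt{\frac{D}{k^{1+j/d}}}\Big\}.$$

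**Theorem 1 (Upper Bound).** Let $X$ be a net or a grid, and let Assumptions 1 and 2 hold. With probability at least $1-1/n$, for all $1\le k\le n$,
$$\|f_k-f\|_\infty\le C(\varepsilon_{\rm bias}+\varepsilon_{\rm var}+\varepsilon_{\rm ring}).$$

## 4 Lower Bounds

In this section and the next, the noise is $N(0,\sigma^2)$ and $L$ is at least a constant depending on $d$.

**Theorem 2 (Lower Bound).** Let $D>2d$. There exist a net (respectively, a grid) in $\mathbb R^D$ and a function $f$ satisfying Assumption 2 such that, with probability at least $1-1/n$, for all $1\le k\le n$,
$$\|f_k-f\|_\infty\ge c(\varepsilon_{\rm bias}+\varepsilon_{\rm var}+\varepsilon_{\rm ring}).$$

One example serves for all $k$ at once. The bound therefore applies even if an oracle chooses $k$ after seeing $f$ and the data.

**Corollary 1 (Best Achievable Rate).** For $D>2d$, the worst-case order of $\min_k\|f_k-f\|_\infty$, in the sense of Theorems 1 and 2, is
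$$\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}}+\min\Big\{n^{-\frac{j\alpha}{d(\alpha+j)}},\ \Big(\frac{D}{n^{1+j/d}}\Big)^{\frac{\alpha}{2\alpha+d+j}}\Big\}.$$
If $d\le2j$, the first term dominates for every $D$. If $d>2j$, it dominates up to constants if and only if
$$D=O\Big(n^{\frac{2\alpha j}{d(2\alpha+d)}}(\log n)^{1+\frac{j}{2\alpha+d}}\Big).$$

The first term is the classical minimax rate (Stone 1982). For Lipschitz functions and $D\ge n^{1/3}$, the corollary gives the following.

| Design | $k$-NN has rate $(\log n/n)^{1/(d+2)}$ | Rate in higher dimensions |
|---|---|---|
| Grid | $d\le6$ | $n^{-3/(4d)}$ |
| Net | $d\le4$ | $n^{-2/(3d)}$ |

**Remark 1.** The loss belongs to the estimator. A union bound controls $f_k$ at the $n$ design points. Predicting at $x$ by the value of $f_k$ at the nearest design point, as in Xue and Kpotufe (2018), therefore has error $O(\varepsilon_{\rm bias}+\varepsilon_{\rm var})$ for every $D$.

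**Remark 2.** These are worst-case statements. The examples use very small differences between distances, and we make no claim about typical manifolds or random designs. For fixed $D$, the rate given by (1) is correct.

The manifold in Theorem 2 depends on $n$. In Hilbert space, one manifold suffices.

**Theorem 3 (A Fixed Manifold).** Let $d\ge7$. There exist a smooth $\Phi:\mathbb T^d\to\ell^2$ satisfying the bounds of Definition 2, and an $f$ satisfying Assumption 2, with the following property. For every large $m$, on the grid of $n=m^d$ points, with probability at least $1-1/n$,
$$\min_k\|f_k-f\|_\infty\ge c\,n^{-\frac{3\alpha}{d(\alpha+3)}}.$$

## 5 Global Maxima Estimation

Jiang (2019) estimates the maximizer of $f$ by maximizing $f_k$ over the design points, and states the rate $\widetilde O(n^{-1/(4+d)})$ on manifolds. Maximizing over all of $M$ might seem at least as good. It can be polynomially worse.

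**Theorem 4.** Let $d\ge7$, $k=\lfloor n^{4/(4+d)}\rfloor$ and $D\ge k$. There exist a grid and a point $x_0\in M$ such that, for $f(x)=-|x-x_0|^2$, the following hold with probability at least $1-1/n$.

1. Every maximizer of $f_k$ over $X$ is within $Cn^{-1/(4+d)}(\log n)^{1/4}$ of $x_0$.
2. Every maximizer of $f_k$ over $M$ is at least $c\,n^{-6/(d(4+d))}$ from $x_0$.

## 6 Proofs

Write $R=k^{1/d}$ and $\xi(S)=\sum_{z\in S}\xi_z$. Let $P_x$ be the orthogonal projection onto the tangent space of $M$ at $x$.

### 6.1 Proof of Theorem 1

We use three standard facts about a compact submanifold $M$.

- Its reach is at least $\tau$ if and only if $|(I-P_x)(x'-x)|\le|x'-x|^2/(2\tau)$ for all $x,x'\in M$ (Federer 1959, Theorem 4.18).
- In that case $\|P_x-P_{x'}\|\le|x-x'|/\tau$ (Boissonnat, Lieutier and Wintraecken 2019).
- In that case $\operatorname{vol}(M\cap B(x,t))\asymp t^d$ for $x\in M$ and $t\le\tau/4$ (Niyogi, Smale and Weinberger 2008; Aamari and Levrard 2018).

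By the first fact and Taylor's formula, the manifold of a grid has reach at least $L^{-3}$. So every grid is a net with a larger value of $L$.

**Lemma 1 (Geometry).** For a net, the following hold.

1. $|X\cap B(x,t)|\le C(1+t/h)^d$ and $r_k(x)\le CRh$ for all $x\in M$ and $t>0$.
2. $M$ is covered by $n^C$ balls of radius $h^4$ centered on $M$.
3. If $x_0\in M$ and $x,x'\in M\cap B(x_0,t)$, then $|(I-P_{x_0})(x-x')|\le Ct|x-x'|$.

*Proof.* The balls of radius $h/(3L)$ about the design points are disjoint, and those of radius $Lh$ cover $M$. Comparing volumes gives part 1 when $t\le c$ and $Rh\le c$. The remaining cases follow from $|X|=n$ and the diameter bound. The same cover gives $\operatorname{vol}M\le C$, and a maximal packing gives part 2. For part 3, write $I-P_{x_0}=(I-P_{x'})+(P_{x'}-P_{x_0})$ and use the first two facts. ∎

Fix $k$. Let $r=C_0Rh$, with $C_0\ge1$ so large that $r_k(x)+h^4\le r$ on $M$. Note that $r\le C\varepsilon_{\rm bias}\le C$.

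A *ring* is the set of all $z\in X\cap B(x_0,r)$ satisfying
$$|\langle v,z-x_0\rangle-a|\le h^3,\qquad \big||z-x_0|^2-b\big|\le h^3,\tag{2}$$
where $x_0\in M$, $v$ is a unit tangent vector at $x_0$, and $a,b\in\mathbb R$. Let $W\ge1$ be the largest size of a ring. The next lemma is the main step.

**Lemma 2 (Rings Control the Noise).** With probability at least $1-n^{-2}$,
$$\sup_{x\in M}|\xi(N_k(x))|\le C\Big(\sqrt{k\log n}+\sqrt{W\min\{D,W\}}\Big).$$

*Proof.* For each ball $B(x_0,h^4)$ of the cover in Lemma 1, we build a tree that does not depend on the noise. Let $P=P_{x_0}$. Choose $\theta=Ch^4\le1/2$ so that $|(I-P)(x-x')|\le\theta|x-x'|$ for points of $M$ in this ball. Define
$$\ell_x(z)=|z-x|^2-r_k(x)^2,$$
so that $N_k(x)=\{z\in X:\ell_x(z)\le0\}$.

*The tree.* A node is a triple $(F,A,Z)$. Here $F$ is a nonempty finite set of queries, $A$ and $Z$ are disjoint subsets of $X$, and
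$$A\subseteq N_k(x)\subseteq A\cup Z\quad\text{for all }x\in F.$$
At the root, $F$ contains one query for each neighbor set arising in $M\cap B(x_0,h^4)$, while $A=\emptyset$ and $Z=X\cap B(x_0,r)$. A node is a leaf if $|Z|\le2W$.

At any other node, let $q(x)$ be the $\lceil3|Z|/4\rceil$th smallest value of $|\ell_x|$ on $Z$. Choose $x_*\in F$ minimizing $q$. For $x\in F\setminus\{x_*\}$ there is a number $b_x$ with
$$\ell_x(z)=\ell_{x_*}(z)-2\langle x-x_*,z-x_0\rangle+b_x.$$
Define
$$\tilde\ell_x(z)=\ell_{x_*}(z)-2\langle P(x-x_*),z-x_0\rangle+b_x,\qquad \delta_x=2\theta r|x-x_*|.$$
Then $|\ell_x-\tilde\ell_x|\le\delta_x$ on $Z$. Set
$$Z_x^-=\{z\in Z:\tilde\ell_x(z)<-\delta_x\},\qquad Z_x^0=\{z\in Z:|\tilde\ell_x(z)|\le\delta_x\}.$$
It follows that $A\cup Z_x^-\subseteq N_k(x)\subseteq A\cup Z_x^-\cup Z_x^0$.

Group the queries by the pair $(Z_x^-,Z_x^0)$. Each group $F'$ gives a child $(F',A\cup Z_x^-,Z_x^0)$. Add one more child $(\{x_*\},N_k(x_*),\emptyset)$.

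The pair is determined by the signs of $2|Z|$ affine functions of $(P(x-x_*),b_x,\delta_x)\in\mathbb R^{d+2}$. So a node has at most $C|Z|^{d+2}\le n^C$ children.

*The undecided set shrinks.* We claim that $|Z_x^0|<3|Z|/4$. Suppose not. Since $|\ell_x|\le2\delta_x$ on $Z_x^0$, we have $q(x_*)\le q(x)\le2\delta_x$. Hence at least $|Z|/2>W$ points of $Z$ satisfy both
$$|\tilde\ell_x(z)|\le\delta_x\quad\text{and}\quad|\ell_{x_*}(z)|\le2\delta_x.$$
Subtracting gives $|2\langle P(x-x_*),z-x_0\rangle-b_x|\le3\delta_x$. Divide by $2|P(x-x_*)|\ge|x-x_*|$. Since $6\theta r\le h^3$, these points satisfy the first condition in (2) for a common $v$ and $a$. They also satisfy
$$\big||z-x_0|^2-r_k(x_*)^2\big|\le2\delta_x+h^4(2r+h^4)\le h^3.$$
So more than $W$ points lie in one ring, a contradiction.

*Summing the noise.* At depth $i$ we have $|Z|\le k_i:=C(3/4)^ik$. All the trees together have at most $n^{C(i+1)}$ nodes at that depth. Along an edge leaving depth $i$, the set $A$ gains a set $S$ of at most $k_i$ points. By the sub-Gaussian tail bound and a union bound, with probability at least $1-n^{-3}$ all these sets, at all depths, satisfy
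$$|\xi(S)|\le C\sqrt{k_i(i+1)\log n}.$$

At a leaf, $N_k(x)\setminus A$ is the intersection of $Z$ with a ball. These intersections form a class of VC dimension at most $\min\{D+1,|Z|\}$ (Dudley 1979). Dudley's entropy inequality and the covering bound for VC classes (Vershynin 2018, Theorems 8.1.6 and 8.3.18) give
$$\sup_{\text{balls }B}|\xi(Z\cap B)|\le C\sqrt{|Z|\min\{D,|Z|\}}+C\sqrt{|Z|s}$$
with probability at least $1-2e^{-s}$. Taking $s=C(i+1)\log n$ at depth $i$ makes this hold at every leaf with probability at least $1-n^{-3}$.

Add these bounds along the path to the leaf representing $N_k(x)$. The result follows because $|Z|\le2W$ at a leaf and $\sum_i\sqrt{k_i(i+1)}\le C\sqrt k$. ∎

It remains to bound $W$.

**Lemma 3 (after Götze 2004).** Let $\nu\ge4$ and $N\ge2$. Let $Q(w)=\langle Gw,w\rangle+\langle a,w\rangle+b$ on $\mathbb R^\nu$, where $G$ is symmetric with eigenvalues in $[1/K,K]$. Then
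$$\#\{w\in\mathbb Z^\nu:|w|\le N,\ |Q(w)|\le1\}\le C_{\nu,K}N^{\nu-2},$$
with an extra factor $\log N$ if $\nu=4$.

*Proof.* Constants in this proof depend on $\nu$ and $K$. Put
$$\Theta(t)=\sum_{w\in\mathbb Z^\nu}e^{-\pi|w|^2/N^2+\pi itQ(w)}.$$
The integral $\int_{-1/2}^{1/2}(1-2|t|)e^{\pi its}\,dt$ is nonnegative for all $s$, and is at least $c$ for $|s|\le1$. So the count is at most $C\int_{-1/2}^{1/2}|\Theta(t)|\,dt$.

Expand $|\Theta|^2$ as a sum over pairs $(w+u,w)$ and apply Poisson summation in $w$. This gives
$$|\Theta(t)|^2\le N^\nu\sum_{\lambda\in\Lambda_t}e^{-\pi|\lambda|^2/2},\qquad \Lambda_t=\{(u/N,\ N(tGu-v)):u,v\in\mathbb Z^\nu\}.$$
Let $H_t(s)$ count the points of $\Lambda_t$ with $|\lambda|_\infty<s$. Each half-open unit cube contains at most $H_t(1)$ lattice points, so the sum is at most $CH_t(1)$.

For symmetric $G$, Davenport (2005, Lemma 12.6) gives $H_t(1)\le Cs^{-\nu}H_t(s)$ for $0<s\le1$. Let $\mu(t)$ be the smaller of $1$ and the least sup-norm of a nonzero point of $\Lambda_t$. Then $\mu(t)\ge1/N$ and $H_t(\mu(t))=1$. Hence
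$$|\Theta(t)|\le CN^{\nu/2}\mu(t)^{-\nu/2}.$$

We next show that $\{t\in[-\frac12,\frac12]:\mu(t)<\tau\}$ has measure at most $C\tau^2$. We may assume that $\tau$ is small. Each such $t$ has a witness $(u,v)$ with $0<|u|_\infty<\tau N$ and $|tGu-v|_\infty<\tau/N$.

Divide $\mathbb R^\nu$ into $C$ cones, within each of which $\langle Gu,u'\rangle\ge c|u||u'|$. Fix a cone and a power of two $1\le q<\tau N$. Consider witnesses with $u$ in that cone and $q\le|u|_\infty<2q$. If $t$ and $t'$ have such witnesses, then
$$(t-t')\langle Gu,u'\rangle=\langle v,u'\rangle-\langle u,v'\rangle+O(q\tau/N).$$
Here $\langle Gu,u'\rangle\asymp q^2$, the main term on the right is an integer, and the error is at most $1/2$. So either $|t-t'|\le C\tau/(qN)$ or $|t-t'|\ge c/q^2$. These values of $t$ therefore have measure at most $Cq\tau/N$. Summing over cones and $q$ gives $C\tau^2$.

Consequently $\int|\Theta|\le CN^{\nu/2}\sum_\tau\tau^{2-\nu/2}$, where $\tau$ runs over powers of two in $[1/N,1]$. This is the stated bound. ∎

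**Lemma 4 (Size of a Ring).** $W\le C(\sqrt k+k^{1-j/d}+kr)$.

*Proof.* Since $W\le Ck$, we may assume that $r$ is smaller than any given constant. Fix a nonempty ring.

*Nets.* Map each ring point $z$ to $u=P_{x_0}(z-x_0)/h$. By Lemma 1, the images are $c$-separated and $|z-x_0|^2=h^2|u|^2+O(r^4)$. Write $u=(u_1,u')$, with $u_1$ the coordinate along $v$. Disjoint balls of a small constant radius about the images lie in a set of the form
$$\big\{|u_1-a'|\le2,\quad |u'|\le CR,\quad \big||u'|^2-b'\big|\le C(R+rR^2)\big\}.$$
For $d\le2$, its volume is at most $CR^{d-1}\le C\sqrt k$. For $d\ge3$, polar coordinates in $u'$ give
$$W\le C(R^{d-2}+rR^{d-1}).$$
This proves the lemma for nets. It also proves it for grids when $d\le4$ or $rR\ge1$.

*Grids with $d\ge5$ and $\Delta:=rR<1$.* Write $x_0=\Phi(u_0)$ and $J=\nabla\Phi(u_0)$. The singular values of $J$ lie in $[1/L,L]$. Each ring point is $z=\Phi(u_0+hw)$, where $w$ lies in a fixed translate of $\mathbb Z^d$ and $|w|\le CR$. Taylor's formula gives $(z-x_0)/h=Jw+O(\Delta)$. Since $h\le\Delta$, condition (2) yields
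$$|\langle J^\top v,w\rangle-a/h|\le C\Delta,\qquad \big||Jw|^2-b/h^2\big|\le C\Delta R.$$

As $v$ is a unit tangent vector, $|J^\top v|\ge1/L$. Relabel so that the first coordinate of $J^\top v$ is largest in absolute value, and write $w=(w_1,w')$. The first inequality gives $w_1=\lambda(w')+O(\Delta)$, with $\lambda$ affine and of bounded gradient. So each $w'$ allows at most $C$ values of $w_1$, and
$$\big||J(\lambda(w'),w')|^2-b/h^2\big|\le C\Delta R.$$

The quadratic part of this polynomial in $w'$ has eigenvalues in $[c,C]$. Cover its allowed values by $C(1+\Delta R)$ intervals of length two. Apply Lemma 3 with $\nu=d-1$, absorbing the lattice translation into the lower-order terms. This gives
$$W\le C(1+\Delta R)R^{d-3}=C(R^{d-3}+rR^{d-1}).$$
When $d=5$ there is an extra factor $\log(2R)$. It is absorbed because $R^2\log(2R)\le C\sqrt k$ and $rR^4\log(2R)\le Ckr$. ∎

*Proof of Theorem 1.* We have $|f_k(x)-f(x)|\le r^\alpha+|\xi(N_k(x))|/k$. By Lemma 4,
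$$\frac1k\sqrt{W\min\{D,W\}}\le C(k^{-1/2}+\varepsilon_{\rm ring}+r).$$
Apply Lemma 2 and take a union bound over $k$. ∎

### 6.2 Proofs of Theorem 2 and Corollary 1

Fix a smooth embedding $\gamma:\mathbb R/\mathbb Z\to\mathbb R^2$ with $\gamma(t)=(t,0)$ on $[0,1/2]$. The map $\Phi_0(u)=(\gamma(u_1),\dots,\gamma(u_d))$ is bi-Lipschitz, and is an isometry on $[0,1/2]^d$. Our manifolds are the images of
$$\Phi=(\Phi_0,g),\qquad g:\mathbb T^d\to\mathbb R^{D-2d},\qquad \|g\|_{C^2}\le1.$$
For $L$ large enough in terms of $d$, the image of $h\mathbb Z^d$ is a grid. If each lattice point is first moved by at most $h/4$, the image is a net.

**Lemma 5 (Local Construction).** Let $d\ge4$. There are constants $k_0,C_1$ with the following property. Let $k\ge k_0$, and let $U\subset(0,1/2)^d$ be an open ball of radius $C_1Rh$ centered at a point of $h\mathbb Z^d$. One can choose

- displacements of the lattice points within $U$, of size at most $h/4$ if $j=2$ and zero if $j=3$, and
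- a smooth $g$ on $U$, compactly supported and arbitrarily small in any prescribed $C^q$ norm,

such that the following holds, whatever $g$ and the design are outside $U$. With probability at least $1-n^{-3}$, some $x\in\Phi(U)$ satisfies
$$N_k(x)\subset\Phi(U),\qquad |N_k(x)|=k,\qquad \xi(N_k(x))/k\ge c\,\varepsilon_{\rm ring}-C\varepsilon_{\rm var}.$$

*Proof.* Measure lengths in units of $h$, with the center of $U$ as origin.

*Step 1: a large ring.* Choose $c_1<1$ small and $k_0$ large, so that at most $k$ lattice points have norm at most $c_1R+1$. At least $cR^{d-1}$ points of $\{0\}\times\mathbb Z^{d-1}$ have norm in $[c_1R/2,c_1R]$.

For $j=3$, their squared norms take at most $R^2$ values. So at least $cR^{d-3}$ of them have a common norm $\rho$.

For $j=2$, at least $cR^{d-2}$ of them have norms in one interval of length $1/4$. Move these radially to a common norm $\rho\le c_1R$ in that interval.

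In either case we obtain a set $S$ of $V\ge ck^{1-j/d}$ points of norm $\rho$, all orthogonal to $e_1$. Take $k_0$ large enough that $V\ge2$.

*Step 2: placing the ring at rank $k$.* Choose $C_2$ so that every open ball of radius $C_2R$ contains more than $k$ points of the displaced lattice. We use queries $te_1$ with $0\le t\le C_2R$. Each is at the same distance $\sqrt{t^2+\rho^2}\le(C_2+1)R$ from all points of $S$.

Choose $C_1$ so large that, under $\Phi_0$, every point outside $U$ is farther than $(C_2+2)R$ from these queries. The coordinate $g$ can only increase those distances. So points outside $U$ play no role, provided $g$ is small on $U$.

Let $a(t)$ count the design points strictly closer to $te_1$ than $S$ is. Let $b(t)$ count those at least as close. Then $b(t)-a(t)\ge V$. The sets
$$\{t:b(t)<k+V/2\}\quad\text{and}\quad\{t:a(t)>k-V/2\}$$
are relatively open and disjoint. The first contains $0$ and the second contains $C_2R$. By connectedness, some $t_*$ lies in neither. With $a=a(t_*)$ and $b=b(t_*)$, we have
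$$a\le k-V/2,\qquad b\ge k+V/2.$$

*Step 3: lifting the design points.* Put
$$p=\min\{D-2d,\lfloor V/2\rfloor\},\qquad s=\lfloor V/(2p)\rfloor.$$
Then $V/4\le ps\le V/2$. Choose disjoint blocks $S_l^+,S_l^-\subset S$ of size $s$, for $1\le l\le p$.

There are $b-a-2ps$ other points at the same distance from $t_*e_1$. Call $k-a-ps$ of them inner and the remaining $b-k-ps$ outer. Both numbers are nonnegative by Step 2. Let $A$ consist of the inner points and the $a$ strictly closer points, so that $|A|=k-ps$.

Let $\mathbf n_1,\dots,\mathbf n_p$ be orthonormal in $\mathbb R^{D-2d}$. Choose a smooth $g_1$, compactly supported in $U$, equal to $\pm\mathbf n_l$ on $S_l^\pm$ and to $2\mathbf n_1$ at the outer points. Require it to vanish at the other design points and near $t_*e_1$.

With $g=\eta g_1$, squared distances from the query at $t_*$ increase by $\eta^2$ on the blocks and by $4\eta^2$ at the outer points. For small $\eta>0$, the points of $A$ are thus strictly closer than the blocks, and all remaining points are strictly farther. These strict inequalities persist for $t$ in an interval about $t_*$ on which $g_1(te_1)=0$. For every such $t$, all block points are equidistant from the query.

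*Step 4: lifting the queries.* In that interval choose distinct numbers $t_\omega$, for $\omega\in\{\pm1\}^p$, such that no $t_\omega e_1$ is a design point. Choose a smooth $g_2$, compactly supported in $U$ and zero at all design points, with
$$g_2(t_\omega e_1)=\sum_l\omega_l\mathbf n_l.$$
Set $g=\eta g_1+\eta'g_2$ and $x_\omega=\Phi(t_\omega e_1)$. For small $\eta'>0$, the strict inequalities of Step 3 still hold at every $x_\omega$. The squared distance from $x_\omega$ to a point of $S_l^\pm$ is $\kappa_\omega\mp2\eta\eta'\omega_l$, where $\kappa_\omega$ does not depend on the point. Therefore, identifying design points with their parameters,
$$N_k(x_\omega)=A\cup S_1^{\omega_1}\cup\dots\cup S_p^{\omega_p}.$$
This set has exactly $k$ points. Taking $\eta$ and then $\eta'$ small makes $g$ as small as required.

*Step 5: the noise.* We have
$$\max_\omega\xi(N_k(x_\omega))=\xi(A)+\sum_{l=1}^p\max\{\xi(S_l^+),\xi(S_l^-)\}.$$
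Its mean is $\sigma p\sqrt{s/\pi}$. Since $p\ge c\min\{D,V\}$ and $ps\ge V/4$, the mean is at least $c\sqrt{V\min\{D,V\}}\ge ck\varepsilon_{\rm ring}$.

The maximum is a $\sqrt k$-Lipschitz function of the noise vector. By Gaussian concentration, it falls more than $C\sqrt{k\log n}$ below its mean with probability at most $n^{-3}$. ∎

*Proof of Theorem 2.* If $d\le3$, take $g=0$ and the unmoved lattice. If $d\ge4$, apply Lemma 5 in disjoint balls $U_k$, one for each $k_0\le k\le n^{1/3}$. These balls fit in a cube of side $Cn^{2/(3d)}h=Cm^{-1/3}$, which we place inside $[1/16,3/16]^d$. Set $g=0$ outside the balls.

Let $x_\circ=\Phi(3/8,\dots,3/8)$ and
$$f(x)=\big(8^{-\alpha}-|x-x_\circ|^\alpha\big)_+.$$
This function satisfies Assumption 2 and vanishes on $\Phi([0,1/4]^d)$. Write $E_k=\|f_k-f\|_\infty$. For each $k$ in the stated range, each of the following holds with probability at least $1-n^{-3}$.

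(a) *If $k\le n^{3/4}$, then $E_k\ge c\varepsilon_{\rm var}$.* By Lemma 1, there are at least $cn^{1/4}$ queries in $\Phi([1/16,3/16]^d)$ whose neighbor sets are disjoint, have at most $Ck$ points, and lie where $f=0$. The estimates at these queries are independent centered Gaussians of variance at least $c/k$. For small $c'$, each exceeds $c'\varepsilon_{\rm var}$ with probability at least $n^{-1/8}$. The probability that none does is at most $\exp(-cn^{1/8})$.

(b) *If $k\ge k_0$, then $E_k\ge c\varepsilon_{\rm bias}-C\varepsilon_{\rm var}$.* For $k_0$ large, Lemma 1 shows that at most $k/2$ design points lie within $cRh$ of $x_\circ$. So the bias at $x_\circ$ is at least $c\varepsilon_{\rm bias}$. The averaged noise there is at most $C\varepsilon_{\rm var}$ in absolute value with the required probability.

(c) *If $d\ge4$ and $k_0\le k\le n^{1/3}$, then $E_k\ge c\varepsilon_{\rm ring}-C\varepsilon_{\rm var}$.* This is Lemma 5.

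All these events hold together with probability at least $1-1/n$. For $k>n^{3/4}$ we have $\varepsilon_{\rm bias}\ge n^{-1/4}$ and $\varepsilon_{\rm var}\le n^{-3/8}\sqrt{\log n}$. So (a) and (b) give $E_k\ge c\varepsilon_{\rm var}$ for every $k$. We may therefore drop the subtracted terms in (b) and (c), after decreasing $c$.

In the ranges not covered by (b) or (c), the missing terms are dominated:

- If $k<k_0$, then $\varepsilon_{\rm bias},\varepsilon_{\rm ring}\le1\le C\varepsilon_{\rm var}$.
- If $k>n^{1/3}$, then $\varepsilon_{\rm ring}\le k^{-2/d}\le(k/n)^{1/d}\le\varepsilon_{\rm bias}$.
- If $d\le3$, then $\varepsilon_{\rm ring}\le k^{-1/2}\le\varepsilon_{\rm var}$. ∎

*Proof of Corollary 1.* The bias increases with $k$ and the other terms decrease. It balances $\varepsilon_{\rm var}$, $k^{-j/d}$ and $\sqrt{D/k^{1+j/d}}$ when $(k/n)^{1/d}$ equals, respectively,
$$(\log n/n)^{\frac1{2\alpha+d}},\qquad n^{-\frac{j}{d(\alpha+j)}},\qquad (D/n^{1+j/d})^{\frac1{2\alpha+d+j}}.$$
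Call these $t_1,t_2,t_3$. The minimum over $k$ of the sum in Theorems 1 and 2 has order $\max\{t_1,\min\{t_2,t_3\}\}^\alpha$. We have $t_2=O(t_1)$ exactly when $d\le2j$. Solving $t_3=O(t_1)$ gives the condition on $D$. ∎

### 6.3 Proof of Theorem 3

For each $m\ge m_0$, the construction for Theorem 2 with $j=3$ and $D=m^d$ occupies a cube of side $Cm^{-1/3}$. Round these sides up to powers of two. Since $\sum_m m^{-d/3}<\infty$, their total volume is less than $16^{-d}$ when $m_0$ is large. Taken in decreasing order of size, they can then be packed as dyadic subcubes of $[1/16,1/8]^d$ with disjoint interiors.

Carry out the $m$th construction in the $m$th cube. View its lift $g^{(m)}$ as $\ell^2$-valued, and choose $\|g^{(m)}\|_{C^m}\le2^{-m}$. Then $g=\sum_mg^{(m)}$ is smooth and $\|g\|_{C^2}\le1$. Take $\Phi=(\Phi_0,g)$ and define $f$ as before.

For each $m$, statement (c) holds because Lemma 5 allows any $g$ outside its own ball. Statements (a) and (b) use only part 1 of Lemma 1, which for grids follows directly from the bi-Lipschitz bound. So the conclusion of Theorem 2 holds with $\varepsilon_{\rm ring}=k^{-3/d}$. Minimizing over $k$ completes the proof. ∎

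### 6.4 Proof of Theorem 4

Here $\varepsilon_{\rm ring}=k^{-3/d}\asymp n^{-12/(d(4+d))}$ and $r\asymp n^{-1/(4+d)}$. Since $d\ge7$,
$$r^2+\varepsilon_{\rm var}\le Cn^{-2/(4+d)}\sqrt{\log n}=o(\varepsilon_{\rm ring}).$$
Apply Lemma 5 in one ball $U\subset[1/16,3/16]^d$ with center $u_*$, and set $g=0$ elsewhere. Let $\rho=c'\sqrt{\varepsilon_{\rm ring}}$ and $x_0=\Phi(u_*+\rho e_1)$. The set $\Phi(U)$ has diameter $O(r)=o(\rho)$, so $f\ge-4\rho^2$ on it. For small $c'$, Lemma 5 gives $\max_Mf_k\ge c\varepsilon_{\rm ring}$ with probability at least $1-n^{-3}$.

Queries in $M\cap B(x_0,\rho/2)$ lie, with their neighbors, in one $d$-dimensional affine space. By Sauer's lemma they have at most $n^C$ neighbor sets. With probability at least $1-n^{-2}$, the averaged noise is at most $C\varepsilon_{\rm var}$ in absolute value on all these sets and on every $N_k(z)$ with $z\in X$.

Since $f\le0$, we get $f_k\le C\varepsilon_{\rm var}<\max_Mf_k$ on $M\cap B(x_0,\rho/2)$. This proves part 2.

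For part 1, every $z\in X$ satisfies $f_k(z)\le-(|z-x_0|-r)_+^2+C\varepsilon_{\rm var}$. At the design point nearest to $x_0$, we have $f_k\ge-4r^2-C\varepsilon_{\rm var}$. So a maximizer over $X$ lies within $C(r+\sqrt{\varepsilon_{\rm var}})$ of $x_0$. ∎

**Conclusion:** On evenly spaced designs, the ambient dimension can be removed from the uniform $k$-NN bound up to intrinsic dimension six for grids and four for nets, and no further. Beyond these dimensions its exact cost is the term $\varepsilon_{\rm ring}$.
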